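# A Short Proof of the H^∞ Bounds for Recursive Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hassibi and Kailath showed that the H^∞ norm of the RLS (recursive least squares) algorithm, from disturbances to prediction errors, lies between $\sqrt r-1$ and $\sqrt r+1$, where $r=\sup_i(1+h_iP_ih_i^*)$. We derive both bounds from one explicit family of disturbances. These disturbances are orthogonal because the $i$th one produces no output before time $i$. The proof needs no formula for the minimum least-squares cost, no energy recursion and no free parameter, and it gives the stronger lower bound $\sqrt{r-1}$. For every finite $r>1$, each of the values $\sqrt{r-1}$ and $\sqrt r+1$ is attained by some scalar input sequence, the second with growing inputs over an infinite horizon. We also prove the bounds for the time-varying Kalman filter.

## 1 Introduction

Worst-case analysis asks how much an estimator can amplify disturbances about which nothing is known except their energy. For the LMS algorithm, with exciting inputs and a sufficiently small learning rate, the largest gain is one [1]. For RLS, upper and lower bounds were announced by Hassibi and Kailath in [2, Theorem 2.1] and proved in [3].

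Consider the observations

$$d_i=h_iw+v_i,\qquad i\ge 0, \tag{1.1}$$

with known row vectors $h_i\in\mathbb C^{1\times n}$, an unknown $w\in\mathbb C^n$, and an unknown square-summable sequence $v$. The horizon may be finite or infinite, and the scalars may equally be real. Fix $\mu>0$. The disturbances $u=(w;v_0,v_1,\dots)$ form a Hilbert space under

$$\langle u,u'\rangle=\mu^{-1}w'^*w+\sum_j \overline{v'_j}\,v_j ,$$

and $\|u\|^2=\mu^{-1}|w|^2+\|v\|_2^2$ is the disturbance energy.

Starting from $w_{-1}=0$ and $P_0=\mu I$, RLS computes

$$w_i=w_{i-1}+\frac{g_i}{r_i}(d_i-h_iw_{i-1}),\qquad P_{i+1}=P_i-\frac{g_ig_i^*}{r_i}, \tag{1.2}$$

where $g_i=P_ih_i^*$ and $r_i=1+h_ig_i$. This is the recursive form of the usual least-squares solution

$$w_{i-1}=P_i\sum_{j<i}h_j^*d_j,\qquad P_i^{-1}=\mu^{-1}I+\sum_{j<i}h_j^*h_j . \tag{1.3}$$

(To check (1.3) by induction, put $M=P_i^{-1}+h_i^*h_i$. Since $Mg_i=r_ih_i^*$, multiplying (1.2) by $M$ gives $Mw_i=P_i^{-1}w_{i-1}+h_i^*d_i$ and $MP_{i+1}=I$.)

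Let $T$ map $u$ to the sequence of prediction errors $e_i=h_i(w-w_{i-1})$. Its H^∞ norm is

$$\|T\|_\infty=\sup_{u\ne0}\frac{\|e\|_2}{\|u\|}. \tag{1.4}$$

Requiring both $w\neq0$ and $v\ne0$, as in [2], does not change the supremum, because such disturbances are dense and each $e_i$ is continuous in $u$.

The earlier proofs known to us first establish the inequality $\sum_i|e_i+v_i|^2/r_i\le\|u\|^2$. They do so either by identifying its left side with the minimum of the least-squares cost [3] (see also [4] for this identity), or by expanding a weighted error energy and telescoping [5,6]. In [3], $e$ is then separated from $v$ by an inequality with a parameter to be optimized, and the lower bound has its own argument. Elementary bounds for stationary filters and predictors appear in [7]. Our description of the proofs in [3,5,6] relies on recollection and, for [3], on the partial account in [8]. Nothing below depends on these works.

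In this note we write down the disturbance that represents the innovation $e_i+v_i$ and feed it to the algorithm. The outputs before time $i$ vanish, which proves orthogonality by inspection. This replaces the minimization or the energy recursion. Deleting one entry of the same disturbance then proves the lower bound. Apart from (1.3), the proof uses only Bessel's inequality and the triangle inequality.

The underlying ideas have a history. Orthogonality of the innovations is classical in the stochastic setting [9]. Noise chosen to hide the weight vector from the estimator is a standard device for lower bounds, as in the theory of LMS [1]. Brown, Halmos and Shields [10] bounded the Cesàro operator $C$ by observing that $(I-C)(I-C)^*$ is diagonal, and our upper bound follows the same pattern. Our contribution is the short derivation that combines these ideas.

## 2 H^∞ Bounds

**Theorem 2.1 (Bounds for RLS)** *For any $\mu>0$ and any inputs $h_i$, let $r=\sup_i(1+h_iP_ih_i^*)\in[1,\infty]$. Then*

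$$\sqrt r-1\;\le\;\sqrt{r-1}\;\le\;\|T\|_\infty\;\le\;\sqrt r+1 .$$

**Proof.** By (1.1) and (1.3),

$$e_i=h_iP_i\Big(\mu^{-1}w-\sum_{j<i}h_j^*v_j\Big). \tag{2.1}$$

Since $h_iP_i=g_i^*$, every disturbance $u$ therefore satisfies

$$d_i-h_iw_{i-1}=e_i+v_i=\langle u,z_i\rangle,\qquad z_i=(g_i;\,-h_0g_i,\dots,-h_{i-1}g_i,\,1,\,0,\dots). \tag{2.2}$$

Now run the algorithm on $u=z_i$. The outputs are $d_0=\dots=d_{i-1}=0$ and $d_i=r_i$, so the estimates $w_{-1},\dots,w_{i-1}$ are all zero. Reading (2.2) at the times $j\le i$ gives

$$\langle z_i,z_j\rangle=0\quad(j<i),\qquad \|z_i\|^2=r_i .$$

*Upper bound.* We may assume $r<\infty$. The vectors $z_i/\sqrt{r_i}$ are orthonormal, so Bessel's inequality gives $\|e+v\|_2^2=\sum_i|\langle u,z_i\rangle|^2\le r\|u\|^2$ for every $u$. Hence

$$\|e\|_2\le\|e+v\|_2+\|v\|_2\le(\sqrt r+1)\|u\| .$$

*Lower bound.* Replace the entry $1$ of $z_i$ by $0$. The resulting disturbance has energy $r_i-1$. It still gives $w_{i-1}=0$, so $e_i=h_ig_i=r_i-1$. Thus $\|T\|_\infty^2\ge r_i-1$, the case $r_i=1$ being trivial. Take the supremum over $i$, and note that $\sqrt r\le\sqrt{r-1}+1$. ∎

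By (1.3) we have $P_i\le P_0=\mu I$, so that $1+\mu h_0h_0^*\le r\le1+\mu\sup_ih_ih_i^*$. This gives the following result, which contains Corollaries 2.1 and 2.2 of [2].

**Corollary 2.1 (Bounds from the Input Magnitudes)** *If $0\le\underline h\le|h_i|\le\bar h$ for all $i$, then*

$$\sqrt\mu\,\underline h\;\le\;\|T\|_\infty\;\le\;\sqrt{1+\mu\bar h^2}+1 .$$

The bounds of [2] also hold for the Kalman filter [2,3], and we include this case for completeness. Consider

$$x_{i+1}=F_ix_i+G_iq_i,\qquad d_i=H_ix_i+v_i,\qquad x_0=P_0^{1/2}\xi ,$$

where $P_0\ge0$, the matrices $F_i,G_i,H_i$ are arbitrary, and the outputs may be vectors. The disturbance is now $u=(\xi,q,v)$, with energy $\|u\|^2=|\xi|^2+\|q\|_2^2+\|v\|_2^2$. The Kalman filter for these weights starts from $\hat x_0=0$ and computes

$$\hat x_{i+1}=F_i\hat x_i+K_i(d_i-H_i\hat x_i),\qquad P_{i+1}=F_iP_iF_i^*+G_iG_i^*-K_iR_iK_i^*,$$

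where $R_i=I+H_iP_iH_i^*$ and $K_i=F_iP_iH_i^*R_i^{-1}$.

**Theorem 2.2 (Bounds for the Kalman Filter)** *For this model and filter, let $T$ map $u$ to the errors $e_i=H_i(x_i-\hat x_i)$, and let $r=\sup_i\|R_i\|$ in the spectral norm. Then*

$$\sqrt{r-1}\;\le\;\|T\|_\infty\;\le\;\sqrt r+1 .$$

**Proof.** Here we verify orthogonality by the classical covariance induction [9], written for linear maps. Let $X_i,Q_i,V_i,L_i$ take $u$ to $x_i-\hat x_i$, $q_i$, $v_i$, $e_i+v_i$, respectively. Then

$$L_i=H_iX_i+V_i,\qquad X_{i+1}+K_iL_i=F_iX_i+G_iQ_i . \tag{2.3}$$

The map $X_i$ involves only $\xi$ and the $q_j,v_j$ with $j<i$. Also, $AB^*=0$ whenever $A$ and $B$ involve disjoint coordinates of $u$.

Suppose that $X_iX_i^*=P_i$ and $X_iL_j^*=0$ for $j<i$, as is the case for $i=0$. The first equation of (2.3) gives

$$L_iL_j^*=0\quad(j<i),\qquad L_iL_i^*=R_i,\qquad F_iX_iL_i^*=K_iR_i .$$

Multiplying the second equation on the right by $L_j^*$ now gives $X_{i+1}L_j^*=0$ for $j\le i$. Multiplying each side of it by its own adjoint then gives

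$$X_{i+1}X_{i+1}^*+K_iR_iK_i^*=F_iP_iF_i^*+G_iG_i^* .$$

So $X_{i+1}X_{i+1}^*=P_{i+1}$, which completes the induction.

The rows of all the maps $R_i^{-1/2}L_i$ therefore form an orthonormal family. For $r<\infty$, Bessel's inequality gives $\|e+v\|_2\le\sqrt r\,\|u\|$, and the upper bound follows as before. For the lower bound, every $i$ satisfies

$$\|T\|_\infty^2\ge\|H_iX_i\|^2=\|H_iP_iH_i^*\|=\|R_i\|-1 .\qquad∎$$

## 3 Examples

Two scalar examples show that, when the inputs and the horizon are unrestricted, no better bounds for RLS can be given in terms of $r$ alone. Fix $\mu>0$ and $1<\rho<\infty$.

*The lower bound is attained.* Take $h_0=\sqrt{(\rho-1)/\mu}$ and $h_i=0$ for $i\ge1$. Then $r=\rho$, and the only error that can be nonzero is $e_0=h_0w$. Hence $\|T\|_\infty=\sqrt\mu\,h_0=\sqrt{r-1}$.

*The upper bound is attained.* Over an infinite horizon, take $h_i=\sqrt{(\rho-1)\rho^i/\mu}$. By (1.3), $P_i=\mu\rho^{-i}$, so $r_i=\rho$ for every $i$. Choose $w=0$, $v_j=-1$ for $j<N$, and $v_j=0$ for $j\ge N$. This disturbance has energy $N$, and (2.1) gives

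$$e_i=(\rho-1)\sum_{k=1}^{i}\rho^{-k/2}=(\sqrt\rho+1)(1-\rho^{-i/2}),\qquad 1\le i\le N .$$

Therefore

$$\|T\|_\infty^2\ge(\sqrt\rho+1)^2\,\frac1N\sum_{i=1}^N(1-\rho^{-i/2})^2 .$$

The average on the right tends to $1$ as $N\to\infty$. Together with Theorem 2.1, this gives $\|T\|_\infty=\sqrt r+1$.
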